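\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\newP}[1]{\medskip\noindent{\bf #1:}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\E}{{\sf E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ricc}{\operatorname{Ricc}}
\newcommand{\mN}{m^{(N)}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\clF}{\mathcal{F}}
\newcommand{\clQ}{\mathcal{Q}}
\newcommand{\clM}{\mathcal{M}}
\newcommand{\Ab}{\bar{A}}
\newcommand{\lb}{\bar{\lambda}}
\newcommand{\Si}{\Sigma_\infty}
\newcommand{\Lp}[2]{|\!|\!|#1|\!|\!|_{#2}}

\title{\LARGE\bf Spectral-Tail Error Bounds for the Optimal Transport Ensemble Kalman Filter with Fewer Particles than Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

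\begin{document}
\maketitle

\begin{abstract}
The optimal transport feedback particle filter (FPF) of Taghvaei and Mehta is an ensemble Kalman filter for the continuous-time linear Gaussian problem. Their error bounds require more particles $N$ than state dimensions $d$. This paper extends the bounds to the singular case $N\le d$. The model is detectable and stabilizable, possibly unstable, with a non-degenerate prior. The number of particles needs only to exceed a constant times one plus the traces of the prior and process noise covariances. Constants depend on spectral norms and on the stability of the Kalman filter, and not otherwise on $d$. The long-time mean squared error (m.s.e.) of the empirical mean and covariance is shown to be controlled by the eigenvalue tail of the steady-state covariance. When the process noise eigenvalues are of order $j^{-\alpha}$ with $\alpha>1$, the prior has bounded trace, and $N\le d/2$, this error is of exact order $N^{-\alpha}$, which is smaller than the Monte-Carlo order $N^{-1}$. A modified filter that correlates the noise between particles reduces the error to $O(N^{1-2\alpha})$. For the covariance in Frobenius norm, no ensemble of $N$ particles has a better order.
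\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the accuracy of controlled interacting particle systems for the linear Gaussian filtering problem. In such a system, $N$ equally weighted particles in $\R^d$ are steered by feedback so that their empirical mean $\mN_t$ and covariance $\Sigma^{(N)}_t$ follow the mean $m_t$ and covariance $\Sigma_t$ of the Kalman filter. The ensemble Kalman filter (EnKF)~\cite{evensen,bergemann} and the linear feedback particle filter (FPF)~\cite{yang} are the standard examples.

Taghvaei and Mehta~\cite{TM} used optimal transportation to single out one control law, which they called the optimal FPF. Their main error estimate~\cite[Prop.~2-(ii)]{TM} states that, for a detectable and stabilizable model and $N>d$,
\begin{equation}\label{eq:TM}
\begin{aligned}
\E\|\mN_t-m_t\|^2&\le Ce^{-2\lambda t}\,\frac{\Tr(\Sigma_0)+\Tr(\Sigma_0)^2}{N},\\
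\E\|\Sigma^{(N)}_t-\Sigma_t\|_F^2&\le Ce^{-4\lambda t}\,\frac{\Tr(\Sigma_0)^2}{N}.
\end{aligned}
\end{equation}
The proof rests on the fact that, for $N>d$, the empirical moments solve the Kalman filter equations exactly. However, more than $d$ particles take as much memory as the Kalman filter itself. Ensemble methods are used because they can be run with $N\ll d$.

An algorithm for $N\le d$ is also given in~\cite[Sec.~III-E]{TM}, without an error analysis. It accounts for the process noise deterministically within the range of $\Sigma^{(N)}_t$, and samples the part that falls in the kernel. The size of the sampled part depends on where the range lies, and the range moves at random. The main problem addressed here is to bound this part a priori. It turns out to be controlled by the eigenvalues of the steady-state covariance beyond index $N/2$, even though the algorithm is given no information about the corresponding eigenvectors.

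\subsection{Contributions of this paper}

Let $\Sigma_B$ be the process noise covariance, let $r=1+\Tr\Sigma_0+\Tr\Sigma_B$, and let $\delta_N$ be the sum of all but the $\lfloor (N-1)/2\rfloor$ largest eigenvalues of the steady-state covariance. The model is assumed detectable and stabilizable with $\Sigma_0\succ0$. Constants depend on the spectral-norm bounds listed in Sec.~\ref{sec:error}.
\begin{enumerate}
\item {\bf Error analysis in the singular case:} The optimal FPF is well posed for every $N\ge2$ (Prop.~\ref{prop:wp}). For $C_0r\le N\le d$, the m.s.e.\ of its mean and covariance is at most $C(r\delta_N+r^2e^{-2\lambda t})/N$ at every time $t$. The same proof gives~\eqref{eq:TM} for $N>d$, and it covers higher moments (Prop.~\ref{prop:main}).
\item {\bf Balanced FPF:} A variant is introduced in which the sampled noise is shared among the particles. For this filter, $r\delta_N$ is replaced by $\delta_N^2$.
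\item {\bf Lower bounds:} For process noise eigenvalues of order $j^{-\alpha}$, $\alpha>1$, with $\Tr\Sigma_0$ bounded and $C\le N\le d/2$, the long-time covariance m.s.e.\ has exact order $N^{-\alpha}$ for the optimal FPF and $N^{1-2\alpha}$ for the balanced FPF. The latter is the best order for any ensemble (Cor.~\ref{cor:rates}). For an arbitrary spectrum and $C_0r\le N\le d$, the balanced FPF with $2N-1$ particles matches, up to a constant, the long-time covariance m.s.e.\ of every $N$-particle filter whose covariance has the Riccati drift (Prop.~\ref{prop:lower}).
\end{enumerate}

\subsection{Literature survey}

Time-uniform error bounds for the continuous-time EnKF were obtained in~\cite{DT} for stable signals, and later for unstable signals under a strong observability condition; see the review~\cite{BD}. In discrete time,~\cite{DNR} gives time-uniform covariance bounds for possibly unstable signals when the ensemble is larger than the dimension. Bounds in terms of an effective dimension appear in~\cite{AS} for a single update.

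The closest time-uniform result for $N\le d$ is that of Cheng, Sanz-Alonso and Waniorek~\cite{CSW}. They treat discrete-time square-root filters for hyperbolic detectable models without process noise. In that setting the empirical covariance again solves the Riccati equation exactly. All these bounds depend on $N$ through the Monte-Carlo factor, which is $N^{-1}$ for the squared error. The present paper allows process noise of full rank together with $N\le d$, and obtains a smaller long-time order when the spectrum decays.

In discrete time, a deterministic treatment of process noise within the ensemble subspace, complemented by a random residual, was proposed and tested numerically in~\cite{raanes}. Dynamical low-rank filters~\cite{NT} discard the residual, and their error bounds are expressed in terms of its size. In numerical linear algebra, sampling only the remainder of a low-rank approximation is known to improve on the Monte-Carlo rate~\cite{hutch}. Optimal unbiased low-rank approximation of a fixed matrix is studied in~\cite{benzing,barnes}; the balanced FPF may be viewed as a dynamic counterpart.

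Three tools in the proofs are borrowed. The first is the linearization of the Riccati equation by the dual Riccati solution. It goes back to the two-filter smoothing formula~\cite{fraser} and underlies the Floquet-type formulas in~\cite{floquet,DNR}. The second is the variational method for bounding spectral norms~\cite{catoni,zhiv}. The third is the use of the Cayley transform to bound the eigenvalues of a Lyapunov solution~\cite{penzl}.

\subsection{Paper outline}

The two filters are described in Sec.~\ref{sec:filters}. Upper bounds are given in Sec.~\ref{sec:error} and lower bounds in Sec.~\ref{sec:lower}. All proofs are in the Appendix.

\newP{Notation} The Euclidean and spectral norms are both written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a random scalar, vector or matrix, $\Lp{x}{p}:=(\E\|x\|_F^p)^{1/p}$. For $\Sigma\succeq0$, $\Sigma^+$ is the pseudo-inverse, $\mu_1(\Sigma)\ge\mu_2(\Sigma)\ge\cdots$ are the eigenvalues, and
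\[
T_k(\Sigma):=\sum_{j>k}\mu_j(\Sigma).
\]
By Ky Fan's principle, $T_k(\Sigma)\le\Tr(D\Sigma)$ for every orthogonal projection $D$ whose kernel has dimension at most $k$. Throughout, $n:=N-1\ge1$.

\section{The Finite-$N$ Filters}\label{sec:filters}

\subsection{Preliminaries}

The signal $X_t\in\R^d$ and the observation $Z_t$ satisfy
\[
\ud X_t=AX_t\,\ud t+\sigma_B\,\ud B_t,\qquad \ud Z_t=HX_t\,\ud t+\ud W_t,
\]
where $X_0\sim\NN(m_0,\Sigma_0)$ and the standard Wiener processes $B,W$ are mutually independent. Set $\Sigma_B:=\sigma_B\sigma_B^\top$ and $S:=H^\top H$. The posterior is $\pi_t=\NN(m_t,\Sigma_t)$, where
\begin{align*}
\ud m_t&=Am_t\,\ud t+\Sigma_tH^\top(\ud Z_t-Hm_t\,\ud t),\\
\dot\Sigma_t&=\Ricc(\Sigma_t):=A\Sigma_t+\Sigma_tA^\top+\Sigma_B-\Sigma_tS\Sigma_t.
\end{align*}
The innovation $I_t:=Z_t-\int_0^tHm_s\,\ud s$ is a standard Wiener process.

\subsection{Optimal FPF and balanced FPF}

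For particles $X^1_t,\dots,X^N_t$, let $\mN_t$ be their average, let $\xi^i_t:=X^i_t-\mN_t$, and abbreviate
\[
P_t:=\Sigma^{(N)}_t=\frac1n\sum_{i=1}^N\xi^i_t(\xi^i_t)^\top .
\]
Let $\Pi_t$ be the orthogonal projection onto the kernel of $P_t$, and set
\[
\sigma_t:=\Pi_t\sigma_B,\qquad R_t:=\sigma_t\sigma_t^\top,\qquad \tau_t:=\Tr R_t .
\]
Both filters have the form
\begin{equation}\label{eq:filter}
\begin{aligned}
\ud X^i_t={}&A\mN_t\ud t+P_tH^\top(\ud Z_t-H\mN_t\ud t)\\
&+G_t\xi^i_t\,\ud t+\sigma_t\sum_{j=1}^Nw^{ij}_t\,\ud B^j_t,
\end{aligned}
\end{equation}
where $G_t$ is any symmetric solution of
\begin{equation}\label{eq:G}
G_tP_t+P_tG_t=\Ricc(P_t)-R_t .
\end{equation}
The initial particles $X_0^i\sim\NN(m_0,\Sigma_0)$ and the copies $B^j$ of $B$ are independent of each other and of $(X,Z)$.

\newP{Optimal FPF} The matrix $w_t$ is the identity. This is the algorithm of~\cite[Sec.~III-E]{TM}.

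\newP{Balanced FPF} With $h_t$ the harmonic mean of the non-zero eigenvalues of $P_t$,
\[
w^{ij}_t=\frac{\sqrt{h_t}}{n}\,(\xi^i_t)^\top(P_t^+)^{3/2}\,\xi^j_t .
\]

When $P_t\succ0$, the noise vanishes and both filters reduce to the deterministic optimal FPF. Set $\chi=1$ for the optimal FPF and $\chi=0$ for the balanced FPF. The following is proved in Appendix~\ref{app:wp}.

\begin{proposition}\label{prop:wp}
Let $\Sigma_0\succ0$ and $N\ge2$. For either filter,~\eqref{eq:filter} has a unique strong solution on $[0,\infty)$. It does not depend on the choice of $G_t$, and $P_t$ has rank $\min(n,d)$. Moreover,
\begin{align}
\ud\mN_t={}&A\mN_t\ud t+P_tH^\top(\ud Z_t-H\mN_t\ud t)\nonumber\\
&+\chi N^{-1/2}\sigma_t\,\ud\bar B_t,\label{eq:mean}\\
\ud P_t={}&\Ricc(P_t)\,\ud t+\ud M_t,\label{eq:cov}
\end{align}
where $\bar B=N^{-1/2}\sum_jB^j$ and $M$ is a continuous local martingale. If $N>d$, then $\sigma_t=0$ and $M=0$. If $N\le d$, then $\sum_{i,j}\ud\langle M^{ij}\rangle_t=q_t\,\ud t$ with
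\begin{equation}\label{eq:q}
q_t=\begin{cases}2\tau_t\Tr(P_t)/n&\text{(optimal FPF)},\\ 2\tau_th_t&\text{(balanced FPF)},\end{cases}
\end{equation}
and $h_t$ has continuously differentiable paths satisfying
\begin{equation}\label{eq:key}
\frac{\tau_t}{n}\le\dot h_t+2\|A\|h_t+\|S\|h_t^2 .
\end{equation}
\end{proposition}

\begin{remark}
Inequality~\eqref{eq:key} drives the analysis. Noise sampled in the kernel pushes up the small non-zero eigenvalues of $P_t$. The Riccati drift keeps these eigenvalues small, so little noise can be left in the kernel on average.

Formula~\eqref{eq:q} explains the balanced weights: they replace the arithmetic mean of the eigenvalues by the harmonic mean. The total noise applied to the particles is not increased, because $\|w_t\|_F^2=n$ instead of $N$.
\end{remark}

\section{Error Analysis}\label{sec:error}

\noindent{\bf Assumption (I):} $(A,H)$ is detectable, $(A,\sigma_B)$ is stabilizable, and $\Sigma_0\succ0$.

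\medskip

Under this assumption~\cite{KS}, $\Sigma_t$ converges to a matrix $\Si\succeq0$ such that $\Ricc(\Si)=0$ and $F:=A-\Si S$ is Hurwitz. The dual equation
\begin{equation}\label{eq:dual}
A^\top Y+YA-Y\Sigma_BY+S=0
\end{equation}
also has a unique solution $Y\succeq0$. Let $-\lambda_0$ be the largest real part of an eigenvalue of $F$. Fix $0<\lambda<\lb<\lambda_0$, and let $\kappa\ge1$ be an upper bound for
\[
\|A\|,\ \|S\|,\ \|\Sigma_B\|,\ \|\Sigma_0\|,\ \|\Si\|,\ \|Y\|,\ \sup_{t\ge0}e^{\lb t}\|e^{tF}\| .
\]
The positive constants $c,C,C_0,\dots$ depend only on $\kappa,\lambda,\lb$ and the moment order $p$. The values of $c$ and $C$ may change from line to line. Define
\[
r:=1+\Tr\Sigma_0+\Tr\Sigma_B,\qquad \delta_N:=T_{\lfloor n/2\rfloor}(\Si).
\]
The main result follows, with its proof in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:main}
Let Assumption (I) hold and let $p\ge2$. There are constants $C_0,C$ such that, if $N>d$ or $N\ge C_0r$, then for all $t\ge0$,
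\begin{subequations}
\begin{align}
\Lp{\mN_t-m_t}{p}^2&\le\frac CN\Big[e^{-2\lambda t}\big(\Tr\Sigma_0+(\Tr\Sigma_0)^2\big)+\eta_t\Big],\label{eq:main-m}\\
\Lp{\Sigma^{(N)}_t-\Sigma_t}{p}^2&\le\frac CN\Big[e^{-4\lambda t}(\Tr\Sigma_0)^2+\eta_t\Big].\label{eq:main-c}
\end{align}
\end{subequations}
Here $\eta_t=0$ if $N>d$, while for $N\le d$
\[
\eta_t=\begin{cases}r\,\delta_N+r^2e^{-2\lambda t}&\text{(optimal FPF)},\\ \delta_N^2+r^2e^{-2\lambda t}&\text{(balanced FPF)}.\end{cases}
\]
\end{proposition}

\begin{remark}
\begin{enumerate}
\item For $N>d$ and $p=2$ these are the bounds~\eqref{eq:TM}, with the constant expressed through $\kappa$. No lower bound on the eigenvalues of $\Sigma_0$, $\Si$ or $S$ enters.
\item Lemma~\ref{lem:spec} below gives $\delta_N\le Cr$. Both errors are therefore at most $Cr^2/N$ uniformly in time. The gain over this Monte-Carlo bound appears once the error from the random initialization has decayed.
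\end{enumerate}
\end{remark}

\subsection{Convergence of the empirical distribution}

Let $\pi^{(N)}_t$ be the empirical distribution of the particles. The next result is a counterpart of~\cite[Cor.~1]{TM} that allows $N\le d$. It requires smoother test functions, and its constant has no further dependence on $d$. The proof is in Appendix~\ref{app:weak}.

\begin{corollary}\label{cor:weak}
Under the hypotheses of Prop.~\ref{prop:main} with $p=2$, let $f\in C^2(\R^d)$ satisfy $\|\nabla f\|\le1$ and $\|\nabla^2f\|_F\le1$. For either filter,
\[
\sup_{t\ge0}\E\big|\pi^{(N)}_t(f)-\pi_t(f)\big|^2\le Cr^2/N .
\]
\end{corollary}

\section{Lower Bounds and Exact Rates}\label{sec:lower}

Denote the long-time errors by
\begin{align*}
\text{m.s.e}_m&:=\limsup_{t\to\infty}\E\|\mN_t-m_t\|^2,\\
\text{m.s.e}_\Sigma&:=\limsup_{t\to\infty}\E\|P_t-\Sigma_t\|_F^2 .
\end{align*}
The two results of this section are proved in Appendix~\ref{app:lower}.

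\begin{proposition}\label{prop:lower}
Let Assumption (I) hold and let $2r\le N\le d$.
\begin{enumerate}
\item[(i)] For the optimal FPF and all $t\ge1$,
\begin{align*}
\E\|\mN_t-m_t\|^2&\ge c\,T_n(\Sigma_B)/N,\\
\E\|P_t-\Sigma_t\|_F^2&\ge c\,\Tr(\Sigma_B)\,T_n(\Sigma_B)/N.
\end{align*}
\item[(ii)] Let $P_t\succeq0$ be any process of rank at most $n$ such that $\E\|P_t\|_F^2$ is locally bounded and $\E P_t=\E P_0+\int_0^t\E\Ricc(P_s)\,\ud s$. Then
\[
\text{\rm m.s.e}_\Sigma\ge c\,T_n(\Si)^2/N .
\]
\end{enumerate}
\end{proposition}

The Riccati drift in (ii) is shared by the usual continuous-time forms of the EnKF~\cite{BD}. Since $\delta_{2N-1}=T_n(\Si)$, the balanced FPF with $2N-1$ particles attains this lower bound up to a constant, for every spectrum, once $N\ge C_0r$.

The bounds can also be stated in terms of the process noise alone.

\begin{corollary}\label{cor:rates}
Let Assumption (I) hold.
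\begin{enumerate}
\item[(i)] Suppose $\Tr\Sigma_0\le a$ and $a^{-1}j^{-\alpha}\le\mu_j(\Sigma_B)\le aj^{-\alpha}$ for $1\le j\le d$, where $\alpha>1$. Let the constants, including those implicit in $\asymp$, depend also on $a$ and $\alpha$. For $C\le N\le d/2$, the optimal FPF satisfies
\[
\text{\rm m.s.e}_m\asymp N^{-\alpha},\qquad\text{\rm m.s.e}_\Sigma\asymp N^{-\alpha},
\]
and the balanced FPF satisfies
\[
\text{\rm m.s.e}_m\le CN^{1-2\alpha},\qquad\text{\rm m.s.e}_\Sigma\asymp N^{1-2\alpha}.
\]
Every ensemble of $N$ particles has $\text{\rm m.s.e}_\Sigma\ge cN^{1-2\alpha}$.
\item[(ii)] If $\Sigma_B$ has rank $k_0\ge1$ and $N\ge C_0r$, then both errors of both filters are at most $Cr^2N^{-1}e^{-cN/k_0}$.
\end{enumerate}
\end{corollary}

\begin{example}
Take $A=\text{diag}(1,-1,\dots,-1)$, $H=(1,0,\dots,0)$ and $\Sigma_0=\Sigma_B=\text{diag}(j^{-\alpha})$. The signal is unstable, the noise has full rank, and one coordinate is observed. Here $F=\text{diag}(-\sqrt2,-1,\dots,-1)$ and $\|\Si\|=\|Y\|=1+\sqrt2$. Thus Cor.~\ref{cor:rates}-(i) applies with $\kappa=3$ and any $\lb<1$, uniformly in $d$.
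\end{example}

\section{Conclusions \& Directions for Future Work}

The error analysis of the optimal FPF extends to $N\le d$, provided $N\ge C_0r$. The long-time error of the first two moments is governed by a spectral tail, and the choice of noise correlations between particles changes its order. Several questions remain:
\begin{enumerate}
\item The constants depend on $\|A\|$. Discretized partial differential equations would need a version of~\eqref{eq:key} for unbounded drift.
\item Optimality of the balanced FPF is proved for the covariance only. The best rate for the mean is not determined here.
\item No error bound is given when both $N\le d$ and $N<C_0r$, and time discretization is not analyzed.
\end{enumerate}

\appendices

\section{Proof of Prop.~\ref{prop:wp}}\label{app:wp}

\newP{Step 1 (Coordinates)} Let $O\in\R^{N\times n}$ have orthonormal columns orthogonal to $(1,\dots,1)^\top$, and let $o_i^\top$ be its rows. Set
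\[
\Xi_t:=n^{-1/2}[X^1_t,\dots,X^N_t]\,O,\qquad V_t:=[B^1_t,\dots,B^N_t]\,O .
\]
Then $\xi^i_t=\sqrt n\,\Xi_to_i$ and $P_t=\Xi_t\Xi_t^\top$. The entries of $V$ are independent standard Wiener processes, and the columns of $\sqrt n\,\Xi_0$ are i.i.d.\ $\NN(0,\Sigma_0)$. The five objects $\Xi_0,V,\mN_0,\bar B,Z$ are independent. Let $\clF_t$ be the filtration generated by $\Xi_0$ and $V$.

Equation~\eqref{eq:G} can be solved entry by entry in an eigenbasis of $P$, because $\Pi(\Ricc(P)-R)\Pi=0$.

If $N>d$, then $P_0\succ0$ a.s. While $P_t\succ0$, the noise vanishes, $G_t$ is a smooth function of $P_t$, and $P_t$ solves the Riccati equation. That solution is global and stays positive definite, which settles this case.

Now let $N\le d$ and $\Lambda:=\Xi^\top\Xi$, so that $\Lambda_0\succ0$ a.s. On the open set $\{\Lambda\succ0\}$, the balanced weights are $w=\sqrt h\,O\Lambda^{-1/2}O^\top$. There,~\eqref{eq:filter} is equivalent to~\eqref{eq:mean} together with
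\begin{equation}\label{eq:Xi}
\ud\Xi_t=G_t\Xi_t\,\ud t+\sigma_t\,\ud V_t\,\Omega_t^{1/2},
\end{equation}
where $\Omega=I/n$ for the optimal FPF and $\Omega=(h/n)\Lambda^{-1}$ for the balanced FPF. In both cases $\Tr\Omega=1$.

By~\eqref{eq:G}, $\Pi G\Xi=\Pi\Ricc(P)\Xi\Lambda^{-1}$, and $K=\Xi^\top G\Xi$ is the unique solution of $K\Lambda+\Lambda K=\Xi^\top\Ricc(P)\Xi$. Also $\Pi=I-\Xi\Lambda^{-1}\Xi^\top$. Hence the coefficients of~\eqref{eq:Xi} are smooth on $\{\Lambda\succ0\}$ and independent of the choice of $G$. A unique strong solution exists until it leaves every compact subset of this set.

\newP{Step 2 (Covariance)} It\^o's rule and $\Tr\Omega=1$ give~\eqref{eq:cov} with
\[
\ud M=\sigma\,\ud V\,\Omega^{1/2}\Xi^\top+\Xi\,\Omega^{1/2}\ud V^\top\sigma^\top .
\]
Set $\Gamma:=\Xi\Omega\Xi^\top$. It equals $P/n$ for the optimal FPF and $(h/n)(I-\Pi)$ for the balanced FPF. In both cases
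\begin{equation}\label{eq:Gamma}
\|\Gamma\|\le\|P\|/n,\qquad\Tr\Gamma\le\Tr(P)/n .
\end{equation}
For symmetric $D$,
\begin{equation}\label{eq:qv}
\ud\langle\Tr(DM)\rangle=4\Tr(DRD\Gamma)\,\ud t .
\end{equation}
Define $\clQ_t(U)$ by $\ud M\,U\,\ud M=\clQ_t(U)\,\ud t$. Then $0\preceq\clQ_t(U)\preceq\|U\|\clQ_t(I)$ for $U\succeq0$. Since $\Xi^\top\sigma=0$,
\begin{equation}\label{eq:QI}
\clQ_t(I)=\Tr(\Gamma_t)R_t+\tau_t\Gamma_t .
\end{equation}
Taking the trace gives~\eqref{eq:q}.

\newP{Step 3 (Eigenvalues)} Again because $\Xi^\top\sigma=0$, the matrix $\Lambda$ has no martingale part:
\[
\dot\Lambda=2\Xi^\top G\Xi+\tau\Omega .
\]
At a fixed time, let $v_j$ be orthonormal eigenvectors of $\Lambda$ with eigenvalues $\mu_j=\mu_j(P)$, $j\le n$, and let $u_j=\Xi v_j/\sqrt{\mu_j}$. By~\eqref{eq:G},
\begin{equation}\label{eq:eig}
v_j^\top\dot\Lambda v_j=u_j^\top\Ricc(P)u_j+\tau\omega_j,
\end{equation}
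where $\omega_j=1/n$ or $\omega_j=h/(n\mu_j)$ for the two filters respectively. Differentiating $h=n/\Tr(\Lambda^{-1})$ gives
\[
\dot h=\frac{h^2}{n}\sum_j\mu_j^{-2}\,v_j^\top\dot\Lambda v_j .
\]
We have $u_j^\top\Ricc(P)u_j\ge-2\|A\|\mu_j-\|S\|\mu_j^2$. Jensen's inequality gives $\frac1n\sum_j\mu_j^{-k}\ge h^{-k}$ for $k=2,3$, so $\sum_j\omega_j\mu_j^{-2}\ge h^{-2}$ for both filters. This proves~\eqref{eq:key}.

The function $\|P_t\|$ is locally Lipschitz, and its derivative equals $v_1^\top\dot\Lambda v_1$ wherever it exists. Since $\omega_1\le1/n$ and $\Tr M=0$,
\begin{equation}\label{eq:growth}
\begin{aligned}
\tfrac{\ud}{\ud t}\|P_t\|&\le2\|A\|\|P_t\|+\|\Sigma_B\|+\Tr(\Sigma_B)/n\quad\text{a.e.},\\
\tfrac{\ud}{\ud t}\Tr P_t&=\Tr\Ricc(P_t).
\end{aligned}
\end{equation}
These two relations also hold for $N>d$, by the Riccati equation.

On bounded time intervals,~\eqref{eq:growth} bounds $\mu_1$ above, and~\eqref{eq:key} bounds $\mu_n\ge h/n$ away from zero. The solution of~\eqref{eq:Xi} is therefore global. Given $\Xi$, equation~\eqref{eq:mean} is linear and has a unique global solution. \qed

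\section{Linearization of the Riccati Equation}\label{app:lin}

From here on Assumption (I) holds, and $\lambda<\lambda_1<\lambda_2<\lb$ are equally spaced. For $P,Y'\succeq0$, define
\[
J:=(I+PY')^{-1},\qquad\Theta:=JP,\qquad U:=Y'J .
\]
The matrices $\Theta$ and $U$ are symmetric, with $0\preceq U\preceq Y'$ and
\begin{equation}\label{eq:Theta}
(1+\|P\|\|Y'\|)^{-1}P\preceq\Theta\preceq P .
\end{equation}
These follow from $\Theta=P^{1/2}(I+P^{1/2}Y'P^{1/2})^{-1}P^{1/2}$ and the analogous formula for $U$. Since $J=I-\Theta Y'$, both $\|J\|$ and $\|J^{-1}\|$ are at most $1+\|P\|\|Y'\|$.

Let $\mathcal E(Y'):=Y'\Sigma_BY'-A^\top Y'-Y'A-S$, which vanishes at $Y'=Y$. Then
\begin{gather}
\Theta(P)-\Theta(P')=J(P)(P-P')J(P')^\top,\label{eq:id1}\\
\begin{aligned}
&J(A-PS)-J\Ricc(P)Y'J\\
&\qquad=\big(A-\Sigma_BY'+\Theta\,\mathcal E(Y')\big)J .
\end{aligned}\label{eq:id2}
\end{gather}
For $Y'=Y$ and $\Ab:=A-\Sigma_BY$, also
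\begin{equation}\label{eq:id3}
J\Ricc(P)J^\top=\Ab\Theta+\Theta\Ab^\top+\Sigma_B .
\end{equation}
Each identity is checked by clearing the inverses. For instance, after multiplication by $I+PY'$ on both sides, each side of~\eqref{eq:id2} becomes $A-\Sigma_BY'-PA^\top Y'-PS$. After multiplication by $I+PY$ on the left and $I+YP$ on the right, the right side of~\eqref{eq:id3} becomes
\[
AP+PA^\top+\Sigma_B+P(YA+A^\top Y-Y\Sigma_BY)P=\Ricc(P).
\]

At $P=\Si$ and $Y'=Y$,~\eqref{eq:id2} reads $JF=\Ab J$. Hence $\|e^{t\Ab}\|\le Ce^{-\lb t}$. Because $\|\Ab\|\le C$, the matrix $L:=\int_0^\infty e^{2\lambda_2u}e^{u\Ab^\top}e^{u\Ab}\ud u$ satisfies
\begin{equation}\label{eq:L}
cI\preceq L\preceq CI,\qquad\Ab^\top L+L\Ab\preceq-2\lambda_2L .
\end{equation}

Next, with $\tilde P=P-\Si$,
\begin{equation}\label{eq:expand}
\Ricc(P)=F\tilde P+\tilde PF^\top-\tilde PS\tilde P .
\end{equation}
Dropping the last term in~\eqref{eq:cov} gives, for $s\le t$,
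\begin{equation}\label{eq:compare}
\begin{aligned}
P_t\preceq{}&\Si+e^{(t-s)F}P_se^{(t-s)F^\top}\\
&+\int_s^te^{(t-u)F}\ud M_u\,e^{(t-u)F^\top}.
\end{aligned}
\end{equation}
The same argument without noise gives $\sup_t\|\Sigma_t\|\le C$. Taking $P=0$ in~\eqref{eq:expand} gives
\begin{equation}\label{eq:lyap}
F\Si+\Si F^\top\preceq-\Sigma_B .
\end{equation}

\begin{lemma}\label{lem:spec}
We have $\mu_j(\Sigma_B)\le C\mu_j(\Si)$ for all $j$. There is a constant $\vartheta\in(0,1)$ such that, for integers $k_i\ge0$ with $\sum_{i\ge0}k_i\le k$,
\[
T_k(\Si)\le C\sum_{i\ge0}\vartheta^i\,T_{k_i}(\Sigma_B).
\]
In particular, $\Tr\Si\le C\Tr\Sigma_B$.
\end{lemma}

\begin{proof}
Let $x$ be a unit vector orthogonal to the first $j-1$ eigenvectors of $\Si$. By~\eqref{eq:lyap}, $x^\top\Sigma_Bx\le2\|F\|\mu_j(\Si)$. The first claim follows from the min-max principle.

Let $\Theta_\infty=\Theta(\Si)$ with $Y'=Y$, $K=(I-\Ab)^{-1}$ and $\Psi=(I+\Ab)K$. Note that $\|K\|\le\int_0^\infty\|e^{u\Ab}\|\ud u\le C$. By~\eqref{eq:id3}, $\Ab\Theta_\infty+\Theta_\infty\Ab^\top+\Sigma_B=0$, which is equivalent to
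\[
\Theta_\infty=\Psi\Theta_\infty\Psi^\top+2K\Sigma_BK^\top .
\]
With $|y|_L^2=y^\top Ly$,~\eqref{eq:L} gives
\[
|(I+\Ab)y|_L^2\le|(I-\Ab)y|_L^2-4\lambda_2|y|_L^2\le\vartheta|(I-\Ab)y|_L^2
\]
for a constant $\vartheta<1$. Thus $\|\Psi^i\|^2\le C\vartheta^i$, and by~\eqref{eq:Theta},
\[
\Si\preceq C\sum_{i\ge0}\Psi^iK\Sigma_B(\Psi^iK)^\top .
\]
For each $i$, take the images under $\Psi^iK$ of the first $k_i$ eigenvectors of $\Sigma_B$. Let $D$ project onto the orthogonal complement of all these vectors. Taking the trace against $D$ proves the second claim.
\end{proof}

\section{Proof of Prop.~\ref{prop:main}}\label{app:main}

Take $C_0\ge2$. Then $r\le3\kappa n$, both when $N\ge C_0r$ and when $N>d$. Define
\[
\rho_t:=1+\|P_t\|+\Tr(P_t)/r .
\]
Since $\|R_t\|\le\kappa$ and $\tau_t\le r$, equations~\eqref{eq:Gamma}, \eqref{eq:QI} and~\eqref{eq:growth} give the pathwise bounds
\begin{equation}\label{eq:path}
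\rho_t\le e^{C(t-s)}\rho_s\quad(s\le t),\qquad\|\clQ_t(I)\|\le C\frac rn\rho_t .
\end{equation}
For $N>d$, set $\Gamma=0$, $\clQ=0$ and $q=0$.

The proof uses three lemmas. Each is applied for finitely many moment orders, and $C_0$ is chosen large enough for all of them. The Burkholder--Davis--Gundy (BDG) inequality is used in its Hilbert space form, whose constant depends only on $p$.

\begin{lemma}\label{lem:rho}
Suppose $r\le3\kappa n$. For $0\le\gamma\le cn$ and $s\le t$,
\[
\E\exp\Big(\gamma\rho_s+\gamma\int_s^t\rho_u\,\ud u\Big)\le e^{C\gamma(1+t-s)} .
\]
In particular, $\sup_t\Lp{\rho_t}{p}\le C$ for every $p$.
\end{lemma}

\begin{proof}
Choose a constant $\ell\ge1$ with $\kappa^2e^{-2\lb\ell}\le\frac14$. Let $\clM$ be the stochastic integral in~\eqref{eq:compare} for $t=s+\ell$. Since $\Tr\Si\le Cr$,
\begin{equation}\label{eq:block}
\rho_{s+\ell}\le C+\tfrac14\rho_s+\|\clM\|+\Tr(\clM)/r .
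\end{equation}
Let $v(x,y)$ be the quadratic variation of the integral $x^\top\clM y$. By~\eqref{eq:qv}, with $x_u=e^{(t-u)F^\top}x$ and $y_u=e^{(t-u)F^\top}y$,
\begin{align*}
v(x,y)\le2\int_s^t\big[&(x_u^\top R_ux_u)(y_u^\top\Gamma_uy_u)\\
&+(y_u^\top R_uy_u)(x_u^\top\Gamma_ux_u)\big]\ud u .
\end{align*}
Let $\nu_{a,b}=\NN(a,I/r)\otimes\NN(b,I/r)$. For unit vectors $a,b$,~\eqref{eq:Gamma} and~\eqref{eq:path} give
\begin{align*}
\int v\,\ud\nu_{a,b}&\le C\int_s^t\Big(\|R_u\|+\frac{\tau_u}r\Big)\Big(\|\Gamma_u\|+\frac{\Tr\Gamma_u}r\Big)\ud u\\
&\le C_1\rho_s/n .
\end{align*}
By~\eqref{eq:qv}, after enlarging $C_1$, the quadratic variation of $\Tr(\clM)/r$ is also at most $C_1\rho_s/n$.

Set $\theta=n/(2C_1)$ and
\begin{align*}
\Upsilon&=\int\exp\big(\theta x^\top\clM y-\tfrac12\theta^2v(x,y)\big)\,\ud\nu_{0,0},\\
\Upsilon'&=\exp\big(\theta\Tr(\clM)/r-\theta\rho_s/4\big).
\end{align*}
By the exponential supermartingale inequality, both have conditional mean at most one given $\clF_s$. The relative entropy of $\nu_{a,b}$ with respect to $\nu_{0,0}$ is $r$. Changing measure to $\nu_{a,b}$ and using Jensen's inequality yields
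\[
\log\Upsilon\ge\theta a^\top\clM b-\theta\rho_s/4-r
\]
for all unit $a,b$ simultaneously. Hence $\|\clM\|\le\rho_s/4+(r+\log\Upsilon)/\theta$.

Insert this in~\eqref{eq:block} with $s=k\ell$ and $\zeta_k=\log(1+\Upsilon+\Upsilon')$:
\begin{equation}\label{eq:rec}
\rho_{(k+1)\ell}\le\tfrac34\rho_{k\ell}+C_2\Big(1+\frac{\zeta_k}n\Big),\quad\E[e^{\zeta_k}|\clF_{k\ell}]\le3 .
\end{equation}

At time zero, $\sqrt{\rho_0}\le1+\|\Xi_0\|+\|\Xi_0\|_F/\sqrt r$. The right side is a $2\sqrt{\kappa/n}$-Lipschitz function of a standard Gaussian matrix. Its mean is at most $C$, by Chevet's inequality $\E\|\Xi_0\|\le C(\|\Sigma_0\|^{1/2}+(\Tr\Sigma_0/n)^{1/2})$. Gaussian concentration then gives $\E e^{c_0n\rho_0}\le e^{Cn}$ for a constant $c_0\le1/C_2$; see~\cite{vershynin} for both facts.

By~\eqref{eq:rec} and Jensen's inequality,
\[
\E e^{c_0n\rho_{(k+1)\ell}}\le3e^n\big(\E e^{c_0n\rho_{k\ell}}\big)^{3/4},
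\]
so $\sup_k\E e^{c_0n\rho_{k\ell}}\le e^{Cn}$. Summing~\eqref{eq:rec} gives
\[
\sum_{k=i}^j\rho_{k\ell}\le4\rho_{i\ell}+4C_2\sum_{k=i}^{j-1}\Big(1+\frac{\zeta_k}n\Big).
\]
By Cauchy--Schwarz, $\E\exp(\frac{c_0n}8\sum_{k=i}^j\rho_{k\ell})\le e^{Cn(1+j-i)}$. Together with~\eqref{eq:path}, this proves the lemma for $\gamma=cn$. Smaller $\gamma$ follow by Jensen's inequality.
\end{proof}

The next lemma is the a priori bound on the sampled noise. Set $\epsilon_t:=\delta_N+re^{-2\lambda t}$. Both $\epsilon$ and $\eta$ are non-increasing, and for $s\le t$,
\begin{equation}\label{eq:slow}
\epsilon_s\le e^{2\lambda(t-s)}\epsilon_t,\qquad\eta_s\le e^{2\lambda(t-s)}\eta_t .
\end{equation}

\begin{lemma}\label{lem:noise}
Let $p\ge2$ and $C_0r\le N\le d$. For all $t\ge0$, we have $\Lp{h_t}{p}\le C\epsilon_t/n$, and
\[
\Lp{\textstyle\int_t^{t+1}\tau_s\,\ud s}{p}\le C\epsilon_t,\qquad\Lp{\textstyle\int_t^{t+1}q_s\,\ud s}{p}\le C\eta_t/n .
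\]
\end{lemma}

\begin{proof}
1) (Noise in terms of $h$.) Let $g=\min(h,1)$. Almost everywhere, $\tau/n\le\dot g+3\kappa g$. On $\{h<1\}$ this follows from~\eqref{eq:key}. On $\{h\ge1\}$ it holds because $\dot g=0$ a.e.\ and $\tau\le r\le3\kappa n$. Since $h-g\le h^2$, also $\tau h/n\le g\dot g+Ch^2$. Integration by parts gives, for $\gamma\ge0$ and $k=1,2$,
\begin{equation}\label{eq:parts}
\frac1n\int_s^te^{-\gamma(t-u)}\tau_uh_u^{k-1}\ud u\le h_t^k+C\int_s^te^{-\gamma(t-u)}h_u^k\,\ud u .
\end{equation}

2) ($h$ in terms of a linear functional.) Let $k=\lfloor n/2\rfloor$, and let $D$ project onto the last $d-k$ eigenvectors of $\Si$. Then $\Tr(D\Si)=\delta_N$. By Cauchy--Schwarz, $\sum_{k<j\le n}\mu_j(P_t)^{-1}\ge(n-k)^2/T_k(P_t)$. Therefore
\begin{equation}\label{eq:hT}
nh_t\le4T_k(P_t)\le4\Tr(DP_t).
\end{equation}

3) (The linear functional in terms of the noise.) Fix $t$. Set $D_s=e^{(t-s)F^\top}De^{(t-s)F}$ and $y=\sup_{s\le t}\Tr(D_sP_s)$. By~\eqref{eq:lyap}, $e^{uF}\Si e^{uF^\top}\preceq\Si$ for $u\ge0$, so $\Tr(D_s\Si)\le\delta_N$. Apply~\eqref{eq:compare} on $[0,s]$ and take the trace against $D_s$:
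\[
y\le\delta_N+\kappa^2e^{-2\lambda t}r\rho_0+\sup_{s\le t}|\mathcal L_s|,
\]
where $\mathcal L_s:=\int_0^s\Tr(D_u\,\ud M_u)$.

For the optimal FPF, $\Tr(D_sR_sD_s\Gamma_s)\le\|D_s\|\tau_sy/n$. For the balanced FPF, this trace is at most $\|D_s\|^2\tau_sh_s/n$. By~\eqref{eq:qv} and~\eqref{eq:parts}, respectively,
\begin{align*}
\langle\mathcal L\rangle_t&\le Cy\Big(h_t+\int_0^te^{-2\lb(t-s)}h_s\,\ud s\Big),\\
\langle\mathcal L\rangle_t&\le C\Big(h_t^2+\int_0^te^{-4\lb(t-s)}h_s^2\,\ud s\Big).
\end{align*}

4) (Closing the estimate.) Fix a horizon $t^*$ and let $b=\sup_{s\le t^*}\Lp{h_s}{p}/\epsilon_s$. Both $b$ and $\Lp yp$ are finite, by~\eqref{eq:path} and Lemma~\ref{lem:rho}. For $t\le t^*$, the BDG inequality and~\eqref{eq:slow} give, for either filter,
\[
\Lp yp\le C\epsilon_t+C(\Lp yp\,b\epsilon_t)^{1/2}+Cb\epsilon_t .
\]
Hence $\Lp yp\le C(1+b)\epsilon_t$. By~\eqref{eq:hT}, $nb\le C_3(1+b)$, where $C_3$ does not depend on $t^*$. For $C_0$ large we have $n\ge2C_3$, and so $b\le2C_3/n$. This is the first bound.

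The other two follow from~\eqref{eq:parts} with $\gamma=0$, formula~\eqref{eq:q}, and the first bound at order $2p$. For the optimal FPF, use also H\"older's inequality and $\Tr P_s\le Cr\rho_t$ on $[t,t+1]$.
\end{proof}

Let $\Phi_{t,s}$ be the state transition matrix of $A-P_tS$.

\begin{lemma}\label{lem:stab}
Let $p\ge2$, and suppose $N>d$ or $N\ge C_0r$. For $s\le t$ and any $\clF_s$-measurable matrix $x$ with $d$ rows,
\[
\Lp{\Phi_{t,s}x}{p}\le Ce^{-\lambda_1(t-s)}\Lp x{2p}.
\]
\end{lemma}

\begin{proof}
Use the matrices of Appendix~\ref{app:lin} at $P=P_t$ and $Y'=Y+\beta I$, where $\beta\in(0,1]$ is chosen below. Then $\|\mathcal E(Y')\|\le C\beta$ and $\|J_t\|=\|(Y')^{-1}U_t\|\le C/\beta$. By It\^o's rule,
\[
\ud J=-J\,\ud P\,Y'J+J\clQ(U)Y'J\,\ud t .
\]
By~\eqref{eq:id2}, the process $z_t=J_t\Phi_{t,s}x$ satisfies
\begin{align*}
\ud z={}&\big(\Ab-\beta\Sigma_B+\Theta\,\mathcal E(Y')+J\clQ(U)Y'\big)z\,\ud t\\
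&-J\,\ud M\,Y'z .
\end{align*}
The drift matrix differs from $\Ab$ by at most $C\beta\rho_t+C\beta^{-1}\|\clQ_t(I)\|$ in norm. The quadratic variation of the last term, summed over entries, grows at rate at most $C\beta^{-2}\|\clQ_t(I)\|\|z\|_F^2$.

Let $\phi=\Tr(z^\top Lz)$. By~\eqref{eq:L} and~\eqref{eq:path}, the drift of $\phi^p$ is at most $2p(-\lambda_2+\gamma\rho_t)\phi^p$, where
\[
\gamma=C\Big(\beta+\beta^{-2}\,\frac rn\,\mathbf 1_{\{N\le d\}}\Big).
\]
Thus $\phi_t^p\exp\big(2p\lambda_2(t-s)-2p\gamma\int_s^t\rho_u\ud u\big)$ is a non-negative supermartingale, and
\[
\Lp{e^{-\gamma\int_s^t\rho_u\ud u}z_t}{2p}\le C\beta^{-1}e^{-\lambda_2(t-s)}\Lp x{2p}.
\]
We have $\|\Phi_{t,s}x\|_F\le C\rho_t\|z_t\|_F$. If $4p\gamma\le c$, then H\"older's inequality and Lemma~\ref{lem:rho} give
\[
\Lp{\Phi_{t,s}x}p\le C\beta^{-1}e^{(C_4\gamma-\lambda_2)(t-s)}\Lp x{2p}.
\]
Choose $\beta$ small and then $C_0$ large, so that $4p\gamma\le c$ and $C_4\gamma\le\lambda_2-\lambda_1$.
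\end{proof}

\newP{Proof of~\eqref{eq:main-c}} Now take $Y'=Y$. Set $E_t=P_t-\Sigma_t$ and $\Delta_t=\Theta(P_t)-\Theta(\Sigma_t)$. By~\eqref{eq:id1},
\begin{equation}\label{eq:equiv}
\|E_t\|_F\le C\rho_t\|\Delta_t\|_F,\qquad\|\Delta_0\|_F\le C\rho_0\|E_0\|_F .
\end{equation}
The matrix $E_0$ is the average of $n$ i.i.d.\ centered matrices, each with $\Lp\cdot{4p}\le C\Tr\Sigma_0$. Hence $\Lp{E_0}{4p}^2\le C(\Tr\Sigma_0)^2/n$.

By It\^o's rule and~\eqref{eq:id3}, with $J$ and $U$ evaluated at $P_t$,
\[
\ud\Delta=(\Ab\Delta+\Delta\Ab^\top)\,\ud t+J\,\ud M\,J^\top-J\clQ(U)J^\top\ud t .
\]
The martingale term has total quadratic variation rate at most $C\rho^4q$. The last term satisfies
\[
\|J\clQ(U)J^\top\|_F^2\le C\rho^4\|\clQ(I)\|\Tr\clQ(I)\le C\rho^5q .
\]
Use variation of constants. Apply BDG to the martingale term and Cauchy--Schwarz in time to the last term. This gives
\[
\Lp{\Delta_t}{2p}^2\le Ce^{-4\lb t}\Lp{\Delta_0}{2p}^2+C\,\Lp{\textstyle\int_0^te^{-2\lb(t-s)}\rho_s^5q_s\,\ud s}{p}.
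\]
Split the integral into unit intervals. By~\eqref{eq:path}, Lemmas~\ref{lem:rho} and~\ref{lem:noise}, and~\eqref{eq:slow}, its norm is at most
\[
C\sum_{0\le j\le t}e^{-2\lb(t-j)}\Lp{\rho_j^5}{2p}\,\frac{\eta_j}n\le C\frac{\eta_t}n .
\]
H\"older's inequality in~\eqref{eq:equiv} now gives~\eqref{eq:main-c}.

\newP{Proof of~\eqref{eq:main-m}} The error $e_t=\mN_t-m_t$ solves
\[
\ud e_t=(A-P_tS)e_t\,\ud t+E_tH^\top\ud I_t+\chi N^{-1/2}\sigma_t\,\ud\bar B_t .
\]
The initial error $e_0\sim\NN(0,\Sigma_0/N)$, the Wiener processes $I$ and $\bar B$, and the path of $\Xi$ are independent. Given that path, $e_t$ is a centered Gaussian vector with total variance
\begin{equation}\label{eq:var}
\begin{aligned}
\mathcal V_t={}&\frac1N\|\Phi_{t,0}\Sigma_0^{1/2}\|_F^2+\int_0^t\|\Phi_{t,s}E_sH^\top\|_F^2\,\ud s\\
&+\frac\chi N\int_0^t\|\Phi_{t,s}\sigma_s\|_F^2\,\ud s .
\end{aligned}
\end{equation}
Consequently $\Lp{e_t}p^2\le C\Lp{\mathcal V_t}{p/2}$. The three terms are bounded in this norm as follows.
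\begin{enumerate}
\item By Lemma~\ref{lem:stab}, the first is at most $Ce^{-2\lambda t}\Tr(\Sigma_0)/N$.
\item By Lemma~\ref{lem:stab} and~\eqref{eq:main-c} at order $2p$, the second is at most
\[
\frac CN\int_0^te^{-2\lambda_1(t-s)}\big[e^{-4\lambda s}(\Tr\Sigma_0)^2+\eta_s\big]\ud s .
\]
By~\eqref{eq:slow}, this is at most $C[e^{-2\lambda t}(\Tr\Sigma_0)^2+\eta_t]/N$.
\item The third is present only for the optimal FPF with $N\le d$. For an integer $0\le j<t$, let $j'=\min(j+1,t)$ and
\[
x_j=\Big(\int_j^{j'}\Phi_{j',s}R_s\Phi_{j',s}^\top\,\ud s\Big)^{1/2}.
\]
The part of the integral over $[j,j']$ equals $\|\Phi_{t,j'}x_j\|_F^2$. Moreover $\|x_j\|_F^2\le e^{C\rho_j}\int_j^{j+1}\tau_s\ud s$. For $C_0$ large, Lemmas~\ref{lem:rho} and~\ref{lem:noise} give $\Lp{x_j}{2p}^2\le C\epsilon_j$. Apply Lemma~\ref{lem:stab} and sum over $j$ to obtain the bound $C\epsilon_t/N\le C\eta_t/N$. \qed
\end{enumerate}

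\section{Proof of Cor.~\ref{cor:weak}}\label{app:weak}

Let $\hat\pi_t=\NN(\mN_t,P_t)$. Along the segment $\Sigma_t+uE_t$, $0\le u\le1$, the Gaussian expectation of $f$ has derivative equal to the expectation of $\frac12\Tr(E_t\nabla^2f)$. Hence
\[
|\hat\pi_t(f)-\pi_t(f)|\le\|e_t\|+\tfrac12\|E_t\|_F .
\]
By Prop.~\ref{prop:main}, the right side has mean square at most $Cr^2/N$. It remains to show that $\E|\pi^{(N)}_t(f)-\hat\pi_t(f)|^2\le Cr/N$. The difference is always at most $2(\Tr P_t)^{1/2}$, so we may assume $n\ge3$.

For fixed $Q\in SO(n)$, the process $\Xi Q$ solves~\eqref{eq:Xi} driven by $VQ$. It has the same initial law as $\Xi$ and the same covariance path $P$. By uniqueness, $(\mN_t,\Xi_tQ)$ and $(\mN_t,\Xi_t)$ have the same law. We may thus replace $\pi^{(N)}_t(f)$ by
\[
\psi(Q)=\frac1N\sum_if(\mN_t+\sqrt n\,\Xi_tQo_i),
\]
where $Q$ is Haar distributed and independent of everything else.

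The function $\psi$ is $\|P_t\|^{1/2}$-Lipschitz in the Frobenius norm. A $1$-Lipschitz function on $SO(n)$ has variance at most $C/n$~\cite[Thm.~5.17]{meckes}. So the variance of $\psi$ in $Q$ is at most $C\|P_t\|/n$.

For the mean, let $\zeta\sim\NN(0,I_n)$. Since $\|o_i\|^2=n/N$, the vector $\sqrt n\,Qo_i$ has the law of $nN^{-1/2}\zeta/\|\zeta\|$. Also $\hat\pi_t$ is the law of $\mN_t+\Xi_t\zeta$. The length and direction of $\zeta$ are independent, so
\[
|\E_Q\psi-\hat\pi_t(f)|\le\sqrt{\frac{\Tr P_t}n}\;\E\Big|\|\zeta\|-\frac n{\sqrt N}\Big|\le3\sqrt{\frac{\Tr P_t}n}.
\]
Lemma~\ref{lem:rho} gives $\E\Tr P_t\le Cr$, which completes the proof. \qed

\section{Proofs of Prop.~\ref{prop:lower} and Cor.~\ref{cor:rates}}\label{app:lower}

\newP{Prop.~\ref{prop:lower}-(i)} Here $r\le n$, so~\eqref{eq:path} and Lemma~\ref{lem:rho} apply. By Ky Fan's principle, $\tau_s\ge T_n(\Sigma_B)$. Let $K=C\rho_{t-1}$ with $C$ large enough for the estimates below, and let $s\in[t-1,t]$.

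By~\eqref{eq:path}, $\|\Phi_{t,s}\sigma_s\|_F^2\ge e^{-K}\tau_s$. Jensen's inequality gives $\E e^{-K}\ge e^{-\E K}\ge c$. The bound for the mean follows from $\E\|e_t\|^2=\E\mathcal V_t$ and~\eqref{eq:var}.

For the covariance,
\[
\ud E_s=\big[(A-P_sS)E_s+E_s(A-\Sigma_sS)^\top\big]\ud s+\ud M_s .
\]
The drift of $\|E_s\|_F^2$ is therefore at least $q_s-K\|E_s\|_F^2$. Given $\clF_{t-1}$, all coefficients are bounded on $[t-1,t]$. Hence
\[
\E\big[\|E_t\|_F^2\,\big|\,\clF_{t-1}\big]\ge e^{-K}\,\E\Big[\int_{t-1}^tq_s\,\ud s\,\Big|\,\clF_{t-1}\Big].
\]
By~\eqref{eq:growth}, $\frac{\ud}{\ud s}\Tr P_s\ge\Tr\Sigma_B-K\Tr P_s$, so $\Tr P_s\ge(s-t+1)e^{-K}\Tr\Sigma_B$. With~\eqref{eq:q}, the right side above is at least $e^{-2K}\Tr(\Sigma_B)T_n(\Sigma_B)/n$. Take expectations and use Jensen's inequality again.

\newP{Prop.~\ref{prop:lower}-(ii)} Let $x=\text{m.s.e}_\Sigma^{1/2}$, which we may assume finite. With $\tilde P_t=P_t-\Si$, we have $x^2=\limsup_t\E\|\tilde P_t\|_F^2$. Let $D$ project onto the last $d-n$ eigenvectors of $\Si$. By~\eqref{eq:expand},
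\[
\E\tilde P_t=e^{tF}\E[\tilde P_0]e^{tF^\top}-\int_0^te^{(t-s)F}\E[\tilde P_sS\tilde P_s]e^{(t-s)F^\top}\ud s .
\]
It follows that $\liminf_t\E\Tr(DP_t)\ge T_n(\Si)-Cx^2$.

Since $P_t$ has rank at most $n$, the Eckart--Young theorem gives
\begin{equation}\label{eq:EY}
\|\tilde P_t\|_F^2\ge\sum_{j>n}\mu_j(\Si)^2=\|D\Si D\|_F^2 .
\end{equation}
Therefore $\Tr(DP_t)\le\sqrt n\,\|DP_tD\|_F\le2\sqrt n\,\|\tilde P_t\|_F$. Combining the two estimates,
\[
T_n(\Si)\le2\sqrt n\,x+Cx^2 .
\]
Thus $x^2\ge c\min\{T_n(\Si)^2/n,\,T_n(\Si)\}$. The claim follows because $T_n(\Si)\le Cr\le Cn$. \qed

\newP{Cor.~\ref{cor:rates}-(i)} Here $r\le C$ and $T_k(\Sigma_B)\le C(1+k)^{1-\alpha}$. Apply Lemma~\ref{lem:spec} with $k=\lfloor n/2\rfloor$ and $k_i=\lfloor k/((i+1)(i+2))\rfloor$. Then $\sum_ik_i\le k$ and $1+k_i\ge(1+k)/((i+1)(i+2))$. Hence $\delta_N\le CN^{1-\alpha}$, and Prop.~\ref{prop:main} gives all the upper bounds.

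Since $d\ge2N$, we have $T_n(\Sigma_B)\ge cN^{1-\alpha}$. Prop.~\ref{prop:lower}-(i) then gives the lower bounds for the optimal FPF. For an arbitrary ensemble,~\eqref{eq:EY} and Lemma~\ref{lem:spec} give $\text{m.s.e}_\Sigma\ge c\sum_{j>n}\mu_j(\Sigma_B)^2\ge cN^{1-2\alpha}$.

\newP{Cor.~\ref{cor:rates}-(ii)} In Lemma~\ref{lem:spec} with $k=\lfloor n/2\rfloor$, set the first $\lfloor k/\operatorname{rank}\Sigma_B\rfloor$ integers equal to $\operatorname{rank}\Sigma_B$ and the others equal to zero. This gives $\delta_N\le Cr\exp(-cN/\operatorname{rank}\Sigma_B)$, and Prop.~\ref{prop:main} applies. \qed

\end{document}
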